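# Data-Driven Power Control near the Stability Limit: An Essential Singularity of the Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor reports the state of an unstable linear Gaussian plant over an acknowledged link, which drops a packet sent with power $\omega$ with probability $e^{-\omega}$. The power may depend on the data, but its mean given the receiver's information may not exceed a baseline. We determine how the least achievable mean-square error diverges as the baseline falls to its critical value $\omega_c$. At baseline $\omega_c+\delta$ it equals $\exp\{(2\sqrt2\,\pi\omega_c/r+o(1))\,\delta^{-1/2}\}$, where $r$ counts the eigenvalues of modulus above $e^{\omega_c/2}$. At baseline $\omega_c$, the optimal error over $T$ slots is $\exp\{(c+o(1))T^{1/3}\}$ with an explicit $c$. We also find the scaling function that joins the two laws. The lower bounds cover all causal controllers, and the upper bounds are attained with closed-form Gaussian-mixture posteriors. The laws extend to smooth drop curves with positive second derivative that decrease from one to zero.

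## 1. Introduction

A battery-powered sensor pays for reliability with energy, since a stronger signal is less likely to be lost. When the monitored plant is unstable, too little power makes the remote estimation error unbounded. For losses that are independent of the data, this transition is well understood [1, 2]. For a scalar plant and constant power, the error has a simple pole at the critical power.

Losses need not be independent of the data. Gatsis *et al.* [3] let the power depend on the plant state. Wu *et al.* [4], building on [5], chose a power that is quadratic in the part of the local estimate not yet known to the receiver. A lost packet then carries information, and the posterior stays Gaussian, as it does for the stochastic triggers of [6]. Their budget is distinctive: in every slot, the mean power *given the receiver's information* must stay below a baseline. They assumed a stable plant, and the choice of weights was refined in [7].

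Other works allow unstable plants. Ren *et al.* [8] studied optimal controllers under a price on power, assuming that the top power level alone stabilizes the estimator. Ramesh *et al.* [9] gave sufficient stability conditions for event triggers with prescribed firing probabilities. None of these works describes the optimal error near the limit of what data-driven transmission can stabilize.

In this paper we ask what accuracy remains possible, under the budget of [4], when the baseline is barely sufficient. For the model of Sections 2 and 3, our contributions are as follows.

1. We show that the optimal error has an essential singularity. Its logarithm is asymptotic to $2\sqrt2\,\pi\omega_c/(r\sqrt\delta)$ at distance $\delta$ above the critical baseline $\omega_c$. No restriction is placed on the dimension or Jordan structure of the plant.
2. We find the limit of $T^{-1/3}$ times the logarithm of the optimal $T$-slot error, for every baseline $\omega_c+zT^{-2/3}$ with $z$ fixed.
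3. We attain both laws by switching off a quadratic controller at a hidden random time. The randomization can be removed, and the posterior is a finite Gaussian mixture.

Laws of this form are known for fronts with a cutoff [10] and for branching processes with absorption [11, 12, 13]. That literature suggested the scaling used below, although we use none of its theorems. Our volume estimate is in the spirit of data-rate theorems [14]. Gaussian-mixture posteriors also arise when stochastic triggers meet packet drops [15].

Sections 2 and 3 give the model and the questions. Section 4 contains the bounds, the two laws and an extension to other channels. Section 5 gives examples and Section 6 concludes.

*Notation:* $X'$ is the transpose and $X^\dagger$ the pseudoinverse of $X$. The positive semi-definite order is $\preceq$, the Euclidean norm is $|\cdot|$, and $a^+=\max\{a,0\}$. The Gaussian measure $\mathcal N(0,\Sigma)$ may be singular.

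## 2. Remote Estimation with a Smart Sensor

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n .$$
The vectors $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, centered and Gaussian, with $R\succ0$. We assume that $(A,C)$ is detectable, $(A,Q^{1/2})$ is stabilizable, and $A$ has an eigenvalue of modulus greater than one.

### 2.1 Local Estimate

As in [4], the sensor runs a Kalman filter in steady state, with error covariance $\overline P$. Its estimate obeys $\hat x^s_k=A\hat x^s_{k-1}+\xi_k$ with $\hat x_0^s=0$. The $\xi_k$ are i.i.d. $\mathcal N(0,\Sigma_1)$, where $\Sigma_1=A\overline PA'+Q-\overline P$. The error $x_k-\hat x_k^s$ is independent of $y_{1:k}$.

### 2.2 Channel Model

The sensor sends $\hat x_k^s$ with power $\omega_k\in[0,\infty)$. Let $\gamma_k=1$ if the packet arrives and $\gamma_k=0$ otherwise, with $\gamma_0=1$. We measure power in units of the channel constant $N_0W/\alpha$ of [4], so the drop probability is $e^{-\omega_k}$. Precisely, $\gamma_k=0$ if and only if $U_k\le e^{-\omega_k}$, where the $U_k$ are i.i.d. uniform on $[0,1]$ and independent of all other sources of randomness. The sensor learns $\gamma_k$ before slot $k+1$.

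### 2.3 Remote Estimate

The receiver's information is $\mathrm I_k=\{\gamma_{1:k},\gamma_1\hat x_1^s,\dots,\gamma_k\hat x_k^s\}$. It computes $\hat x_k=\mathbb E[x_k|\mathrm I_k]$, with conditional error covariance $P_k$. The holding time and the incremental innovation are
$$\tau=k-\max\{t<k:\gamma_t=1\},\qquad \varepsilon_k=\hat x_k^s-A^\tau\hat x^s_{k-\tau}.$$
Thus $\varepsilon_k=(1-\gamma_{k-1})A\varepsilon_{k-1}+\xi_k$.

## 3. Data-driven Power Control under a Baseline

A controller $\theta$ chooses $\omega_k$ as a measurable function of $y_{1:k}$, $\gamma_{1:k-1}$ and an independent private random seed. It is *admissible* for the baseline $\bar\omega$ if
$$\mathbb E[\omega_k\,|\,\mathrm I_{k-1}]\le\bar\omega\quad\text{a.s. for every }k\ge1. \tag{1}$$
Define
$$J_T(\theta)=\frac1T\sum_{k=1}^T\operatorname{Tr}\mathbb E[P_k],\qquad J_T^*(\bar\omega)=\inf_\theta J_T(\theta),\qquad J^*(\bar\omega)=\inf_\theta\limsup_{T\to\infty}J_T(\theta),$$
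with infima over admissible controllers. Both optimal values are nonincreasing in $\bar\omega$.

The conditioning in (1) matters. Under a time-average budget, the sensor could stay silent for many slots after each reception and then use a fixed high power. Every positive budget would then give a finite error.

Let $\ell_1\ge\dots\ge\ell_n$ be the logarithms of the moduli of the eigenvalues of $A$, counted with multiplicity. Let $\omega_c>0$ be the unique solution of
$$\omega_c=\sum_{i=1}^n(\ell_i-\omega_c/2)^+,\qquad\text{and put}\qquad r=\#\{i:2\ell_i>\omega_c\},\quad \mu=\frac{r+2}{2\omega_c}. \tag{2}$$
Then $\ell_1+\dots+\ell_r=(1+r/2)\omega_c$. Our bounds will show in passing that $\omega_c$ is the critical baseline. The questions we study are these.

1. How fast does $J^*(\omega_c+\delta)$ diverge as $\delta\downarrow0$?
2. How fast does $J_T^*$ grow with $T$ when the baseline is at or near $\omega_c$?

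The following picture motivates the proofs but is not used in them. By convexity, any variation of the power raises the drop probability. Near $\omega_c$, the power must therefore be almost constant over most of the posterior. Yet successive losses must keep shifting the posterior toward smaller scales, relative to its open-loop growth.

Both demands can be met if the posterior is spread over $Y\gg1$ logarithmic scales. Shifting it by one scale then wastes power equal to half its Fisher information. The least Fisher information on an interval of length $Y$ is $4\pi^2/Y^2$, attained by a squared sine (see [16]). Hence $\delta\approx2\pi^2/Y^2$, while the error is exponential in $Y$.

## 4. Main Results

### 4.1 Preliminaries

**Lemma 4.1.** *There is a constant $c_0$, depending only on the plant, such that for every controller, all $k,t\ge0$, all $\varrho\ge1$ and every $\mathrm I_k$-measurable vector $a$,*
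$$\Pr(|x_{k+t}-a|\le\varrho\mid\mathrm I_k)\le c_0\,\varrho^{\,r}e^{-(1+r/2)\omega_ct}.$$

*Proof:* Let the orthonormal rows of $\Pi\in\mathbb R^{r\times n}$ span the left invariant subspace of the $r$ largest eigenvalues. Then $\Pi A=A_f\Pi$ with $|\det A_f|=e^{(1+r/2)\omega_c}$. All eigenvalues of $A_f$ are unstable, so stabilizability makes $(A_f,\Pi Q^{1/2})$ controllable.

For $t\ge r$, the noises $w_k,\dots,w_{k+r-1}$ contribute $A_f^{t-r}\tilde w$ to $\Pi x_{k+t}$, where $\tilde w$ has a fixed nonsingular Gaussian law. This vector is independent of $\mathrm I_k$ and of the other contributions. So the conditional density of $\Pi x_{k+t}$ is at most a constant times $|\det A_f|^{-t}$. Integrating over a ball gives the claim. Enlarging $c_0$ covers $t<r$. ∎

For the construction we use a real basis in which $A=\operatorname{diag}(A_0,A_1,\dots,A_d)$. For $i\ge1$, the block $A_i$ has size $n_i$, and all its eigenvalues have modulus $e^{a_i+\omega_c/2}$ with $a_i>0$. The block $A_0$, possibly empty, has spectral radius at most $e^{\omega_c/2}$, and we put $a_0=0$. By (2) and the Jordan form,
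$$\sum_{i\ge1} n_i=r,\qquad\sum_{i\ge1} n_ia_i=\omega_c,\qquad\|A_i^t\|=O\big((1+t)^ne^{(a_i+\omega_c/2)t}\big). \tag{3}$$
The change of basis affects squared norms by a bounded factor. We write $X^{[i]}$ for the $i$th diagonal block of $X$.

We use the Gaussian identity behind [4, 6]. If $\mathcal Q\succeq0$ and $\Phi=I+\Sigma^{1/2}\mathcal Q\Sigma^{1/2}$, then
$$e^{-\varepsilon'\mathcal Q\varepsilon/2}\,\mathcal N(0,\Sigma)(d\varepsilon)=(\det\Phi)^{-1/2}\,\mathcal N\big(0,\Sigma^{1/2}\Phi^{-1}\Sigma^{1/2}\big)(d\varepsilon). \tag{4}$$

**Lemma 4.2.** *Let $\Sigma\succeq0$, $h_1,\dots,h_d\ge0$ and $h=\sum n_ih_i$. There is a function $q(\varepsilon)=\frac12\varepsilon'\mathcal Q\varepsilon+c$, with $\mathcal Q\succeq0$ and $c\ge0$, such that*
$$e^{-q}\mathcal N(0,\Sigma)=e^{-h}\mathcal N(0,\Psi),\qquad\Psi\preceq\Sigma,\qquad\Psi^{[i]}\preceq e^{-2h_i}\Sigma^{[i]}\quad(i\ge1).$$
*The mean of $q$ under $\mathcal N(0,\Sigma)$ is at most $h+e^{2h}$.*

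*Proof:* For $i=1,\dots,d$ in turn, let $S$ be the $i$th block of the current covariance, and let $\varepsilon^{[i]}$ be the corresponding part of $\varepsilon$. Multiply the current measure by
$$\exp\{-\tfrac12(e^{2h_i}-1)(\varepsilon^{[i]})'S^\dagger\varepsilon^{[i]}\}.$$
By (4) applied to the marginal, this replaces $S$ by $e^{-2h_i}S$ and multiplies the mass by $e^{-h_i\operatorname{rank}S}\ge e^{-n_ih_i}$. By (4) again, the full covariance does not increase.

Let $\mathcal Q$ be the sum of the weights used. Then $(\det\Phi)^{-1/2}\ge e^{-h}$, and some $c\in[0,h]$ makes the mass exactly $e^{-h}$. Finally, $\Phi\succeq I$ gives $\mathbb E[\varepsilon'\mathcal Q\varepsilon]=\operatorname{Tr}\Phi-n\le\det\Phi\le e^{2h}$. ∎

Call a controller *restarting* if, after each reception, it begins the same rule afresh, using only subsequent innovations, acknowledgements and fresh randomness. Consider $\varepsilon$ in the $t$th slot after a reception. Let $\mathcal M_t$ be its sub-probability law on the event that the first $t$ packets are lost. Let $\mathcal M_t^-$ be its sub-probability law on the event that the first $t-1$ are lost.

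**Lemma 4.3.** *Given an admissible restarting controller, the deterministic controller*
$$\omega_k=-\ln\frac{d\mathcal M_\tau}{d\mathcal M_\tau^-}(\varepsilon_k) \tag{5}$$
*is admissible and has the same measures $\mathcal M_t$. For both controllers,*
$$\operatorname{Tr}\mathbb E[P_k]\le\operatorname{Tr}\overline P+\sum_{t=1}^k\mathcal E_t,\qquad\mathcal E_t=\int|\varepsilon|^2\,d\mathcal M_t. \tag{6}$$

*Proof:* The derivative in (5) equals $\mathbb E[e^{-\omega_k}|\varepsilon_k,\tau]$ under the given controller. By Jensen's inequality, (5) lies between $0$ and $\mathbb E[\omega_k|\varepsilon_k,\tau]$.

For either controller, $\mathcal M_t^-$ is the image of $\mathcal M_{t-1}\otimes\mathcal N(0,\Sigma_1)$ under $(\varepsilon,\xi)\mapsto A\varepsilon+\xi$, with $\mathcal M_0$ the unit mass at zero. Induction shows that the measures agree, and (1) follows.

For (6), compare $\hat x_k$ with the estimator that uses $\hat x_k^s$ after a reception and $A^\tau\hat x^s_{k-\tau}$ after a loss. Its mean-square error is $\operatorname{Tr}\overline P+\sum_{t=1}^k\Pr(\gamma_{k-t}=1)\mathcal E_t$. ∎

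In what follows, $z\in\mathbb R$ is fixed, $N\to\infty$, and
$$\bar\omega=\omega_c+z/N^2.$$
The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the plant and on parameters fixed before $N$. They are uniform in time indices, controllers and observed histories. Both bounds involve the equation
$$\dot f=\mu\,(z-\kappa/f^2). \tag{7}$$

### 4.2 A Lower Bound for All Controllers

**Proposition 4.4.** *Let $0<\kappa<2\pi^2$. Let $f:[0,S]\to(0,\infty)$ solve (7), with $\eta=f(S)<f(0)/2$, and put $T=\lfloor SN^3\rfloor$. For all large $N$, every admissible controller and every $k\ge0$ satisfy*
$$\sum_{t=1}^T\operatorname{Tr}\mathbb E[P_{k+t}]\ge e^K,\qquad K=\frac{2\omega_c}{r}N\,(f(0)-2\eta).$$

*Proof:* We work conditionally on $\mathrm I_k$. Let $D_t$ be the event that packets $k+1,\dots,k+t$ are lost. On $D_t$, the estimate $\hat x_{k+t}$ is a constant vector $\bar x_t$. It suffices to derive a contradiction from
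$$\mathbb E\big[1_{D_t}|x_{k+t}-\bar x_t|^2\big]\le e^K,\qquad1\le t\le T. \tag{8}$$

*Step 1: conditional laws.* Let $\mathcal G$ be generated by the entire plant and measurement trajectories, the seed, and $U_1,\dots,U_k$. Let $u_t$ be the power that the controller would use in slot $k+t$ on $D_{t-1}$. It is $\mathcal G$-measurable, and $\Pr(D_t|\mathcal G)=e^{-u_1-\dots-u_t}$.

Put $M_t=-\ln\Pr(D_t)$, with $M_0=0$. Write $\Pr_t$ and $\mathbb E_t$ for probability and expectation on $\mathcal G$ given $D_t$. By (1), $\mathbb E_{t-1}u_t\le\bar\omega$. For $\mathcal G$-measurable $F>0$ with $\ln F$ bounded, Jensen's inequality gives
$$e^{M_{t-1}-M_t}\,\mathbb E_tF=\mathbb E_{t-1}[e^{-u_t}F]\ge\exp\{-\bar\omega+\mathbb E_{t-1}\ln F\}. \tag{9}$$
This is a form of the Donsker–Varadhan inequality. Taking $F=1$ gives $M_t-M_{t-1}\le\bar\omega$.

*Step 2: localization.* Define
$$Y_t=Nf(t/N^3),\qquad X_t=\frac{rK}{2\omega_c}+\mu(M_t-\omega_ct),\qquad G_t=\{|x_{k+t}-\bar x_t|^2\le N^3e^{K+M_t}\}.$$
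Then $X_0=Y_0-2\eta N$. By (8) and Markov's inequality, $\Pr_t(G_t)\ge1-N^{-3}$.

For $1\le t\le s\le T$, combine Lemma 4.1 with $\Pr_t(G_s)\le e^{M_t}\Pr(G_s)$ and $M_s\le M_t+\bar\omega(s-t)$. This gives
$$\Pr\nolimits_t(G_s)\le c_0N^{3r/2}\exp\Big\{\omega_cX_t-\Big(\omega_c-\frac{rz}{2N^2}\Big)(s-t)\Big\}. \tag{10}$$
The case $s=t=T$ yields
$$X_T\ge-O(\ln N). \tag{11}$$

Let $\sigma$ be the largest $s\in\{1,\dots,T\}$ for which $G_s$ occurs, with $\sigma=0$ if there is none. It is $\mathcal G$-measurable. Call $t\ge1$ *good* if $X_t\le Y_t-\eta N$. For good $t$, the sum of (10) over $s>t+Y_t$ is $O(N^{3r/2}e^{-\omega_c\eta N})$. Hence
$$\Pr\nolimits_t(0\le\sigma-t\le Y_t)\ge1-2N^{-3}\qquad\text{for good }t. \tag{12}$$

*Step 3: the cost of moving the window.* Fix $\vartheta\in(0,\pi)$ with $2\vartheta^2>\kappa$. Set
$$g_t(a)=\frac{2\vartheta}{Y_t}\tan\Big(\vartheta\Big(\frac12-\frac a{Y_t}\Big)\Big)\qquad\text{for }-1\le a\le Y_t+1,$$
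and $g_t(a)=0$ elsewhere. On this interval the argument of the tangent stays in a compact subset of $(-\pi/2,\pi/2)$. So $g_t$ and its first two derivatives are $O(N^{-1})$, $O(N^{-2})$ and $O(N^{-3})$ there, and
$$-\frac{dg_t}{da}-\frac{g_t^2}{2}=\frac{2\vartheta^2}{Y_t^2}.$$
Since $Y_t-Y_{t-1}=O(N^{-2})$, we have $g_t-g_{t-1}=O(N^{-4})$ on $[0,Y_{t-1}]$. Taylor expansion now gives
$$\ln(1+g_t(a-1))=g_{t-1}(a)+\frac{2\vartheta^2}{Y_t^2}+O(N^{-3}),\qquad0\le a\le Y_{t-1}.$$

Put $V_t=\mathbb E_t\,g_t(\sigma-t)=O(1/N)$. If $t-1$ is good, then (12) implies
$$\mathbb E_{t-1}\ln(1+g_t(\sigma-t))\ge V_{t-1}+\frac{2\vartheta^2}{Y_t^2}-O(N^{-3}). \tag{13}$$
Apply (9) with $F=1+g_t(\sigma-t)$, and use $\ln\mathbb E_tF\le V_t$. We obtain
$$M_t-M_{t-1}\le\bar\omega-\frac{2\vartheta^2}{Y_t^2}+V_t-V_{t-1}+O(N^{-3}). \tag{14}$$

*Step 4: induction.* By (7),
$$Y_t-Y_{t-1}=\mu\,(z/N^2-\kappa/Y_t^2)+O(N^{-5}).$$
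The gap $(2\vartheta^2-\kappa)/Y_t^2$ is of order $N^{-2}$ and dominates the remainders. So (14) shows that, whenever $t-1$ is good,
$$X_t-Y_t-\mu V_t\le X_{t-1}-Y_{t-1}-\mu V_{t-1}.$$
Time $1$ is good, because $X_1-Y_1\le-2\eta N+O(N^{-2})$. By induction, every $t\le T$ satisfies $X_t-Y_t\le-2\eta N+O(1/N)$ and is good. Since $Y_T=\eta N+o(1)$, we get $X_T\le-\eta N+o(1)$. This contradicts (11). ∎

### 4.3 A Gaussian-Mixture Controller

Fix $\kappa>2\pi^2$ and $\eta\in(0,1)$. By approximating $\sqrt2\sin(\pi s)$ in $H_0^1(0,1)$, choose a smooth function $\chi$, compactly supported in $(0,1)$, with
$$\int\chi^2=1,\qquad2\int\dot\chi^2<\kappa.$$
The design parameter is a sequence of widths $Y_0,Y_1,\dots$ satisfying
$$\eta N\le Y_t\le N/\eta,\qquad|Y_t-Y_{t-1}|\le1/N. \tag{15}$$

Define weights by $p_t(0)=N^{-5/2}$ and, for $j\ge1$,
$$p_t(j)=\frac{\chi(j/Y_t)^2}{Y_t}+N^{-5/2}\min\big\{N^{-3}e^{\omega_c(j-1)/2},\ 1,\ e^{-3\omega_c(j-Y_t)}\big\}.$$
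For large $N$ we have $p_t(1)=N^{-3}p_t(0)$. Put $Z_t=\sum_{j\ge0}p_t(j)$, and $\rho_t(j)=p_t(j+1)/p_{t-1}(j)$ for $j\ge1$. The next lemma is proved in the Appendix.

**Lemma 4.5.** *For large $N$, we have $Z_t=1+o(1)$, $e^{-6\omega_c}\le\rho_t(j)\le e^{\omega_c/2}$, and*
$$\sum_{j\ge1}p_{t-1}(j)(\rho_t(j)-1)=O(N^{-5/2}).$$
*There is a set $B_t$ of positive integers, whose complement has $p_{t-1}$-weight $O(N^{-5/2})$, such that $\rho_t(j)=1+O(N^{-1/4})$ on $B_t$ and*
$$\sum_{j\in B_t}p_{t-1}(j)(\rho_t(j)-1)^2\le\frac{4\int\dot\chi^2+o(1)}{Y_t^2}.$$

Next define
$$h_t=\bar\omega-\frac\kappa{Y_t^2},\qquad\tilde h_t=h_t+\ln(1+N^{-3}),\qquad\Delta_t=\sum_{s=1}^t(h_s-\omega_c),$$
$$H_{i,t}=a_it+\frac{\Delta_t}r+\Big(a_i-\frac{\omega_c}r\Big)(Y_t-Y_0),\qquad1\le i\le d.$$
The increments $h_{i,t}=H_{i,t}-H_{i,t-1}$ equal $a_i+O(1/N)$, so they lie in $[0,a_i+\omega_c/2]$ for large $N$. By (3), $\sum_in_ih_{i,t}=h_t$.

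Starting from $\Psi_0=0$, apply Lemma 4.2 to $A\Psi_{t-1}A'+\Sigma_1$ with the rates $h_{i,t}$. This gives a quadratic function $q_t$ and a covariance $\Psi_t$.

**The controller.** After each reception, the sensor draws a private counter $j\ge0$ with probability $p_0(j)/Z_0$. In a slot with holding time $\tau=t$, it acts as follows.

- If $j=0$, it uses power $q_t(\varepsilon_k)$. After a loss, the counter becomes $1$ with probability $N^{-3}/(1+N^{-3})$ and otherwise stays at $0$.
- If $j\ge1$, it uses power $\tilde h_t-\ln\rho_t(j)$. After a loss, the counter becomes $j+1$.

By Lemma 4.5, these powers are nonnegative for large $N$.

**Proposition 4.6.** *For large $N$ this controller is admissible. Each $\mathcal M_t$ is a weighted sum of at most $t+1$ centered Gaussian laws, and*
$$\mathcal E_t=O(t^{2n+1})\Big[e^{-\Delta_t}+\exp\Big\{\frac{2\omega_c}r(Y_t-\mu\Delta_t)+2\omega_cY_0\Big\}\Big]. \tag{16}$$

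*Proof:* *Posterior.* By induction and Lemma 4.2, the probability of $t$ consecutive losses ending with counter $j$ is
$$e^{-\tilde h_1-\dots-\tilde h_t}\,p_t(j)/Z_0. \tag{17}$$
On this event the quadratic rule was used in exactly the first $s$ slots, where $s=t$ if $j=0$ and $s=(t+1-j)^+$ otherwise. In particular, $t-s\le j$. The later powers do not depend on the data. Hence $\varepsilon$ is conditionally $\mathcal N(0,\Gamma_{t,s})$, where $\Gamma_{t,s}$ results from applying $\Gamma\mapsto A\Gamma A'+\Sigma_1$ to $\Psi_s$ a total of $t-s$ times. There are $t+1$ possible values of $s$.

*Power.* Given $\mathrm I_{k-1}$ with $\tau=t$, the counter has law $p_{t-1}/Z_{t-1}$. Counter $0$ has weight $N^{-5/2}$ and, by Lemma 4.2, bounded mean power. On $B_t$ we have
$$-\ln\rho_t=-(\rho_t-1)+(\tfrac12+o(1))(\rho_t-1)^2,$$
and off $B_t$ we have $-\ln\rho_t=-(\rho_t-1)+O(1)$. Lemma 4.5 therefore gives
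$$\mathbb E[\omega_k|\mathrm I_{k-1}]\le\tilde h_t+\frac{2\int\dot\chi^2+o(1)}{Y_t^2}=\bar\omega-\frac{\kappa-2\int\dot\chi^2-o(1)}{Y_t^2}\le\bar\omega.$$

*Error.* For $i\ge1$, Lemma 4.2 gives
$$\Gamma_{t,s}^{[i]}\preceq\sum_{m=1}^te^{-2(H_{i,s}-H_{i,\min\{m-1,s\}})}\,A_i^{t-m}\Sigma_1^{[i]}(A_i')^{t-m}.$$
Using (3) and $H_{i,\min\{m-1,s\}}\le(a_i+\omega_c/2)m$, we obtain
$$\operatorname{Tr}\Gamma^{[i]}_{t,s}=O(t^{2n+1})\,e^{(2a_i+\omega_c)t-2H_{i,s}}.$$
Similarly, $\operatorname{Tr}\Gamma^{[0]}_{t,s}=O(t^{2n+1})e^{\omega_ct}$. The exponential factor in (17) is at most $e^{-\omega_ct-\Delta_t}$, so block $0$ contributes the first term of (16).

For $i\ge1$, the bound $t-s\le j$ gives $H_{i,s}\ge H_{i,t}-(a_i+O(1/N))j$. Since $a_i\le\omega_c$ and the weights decay at rate $3\omega_c$ beyond $Y_t$,
$$\sum_{j\ge0}p_t(j)\,e^{2(a_i+O(1/N))j}=O(e^{2a_iY_t}). \tag{18}$$
Block $i$ thus contributes $O(t^{2n+1})$ times the exponential of
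$$2a_it-\Delta_t-2H_{i,t}+2a_iY_t=\frac{2\omega_c}r(Y_t-\mu\Delta_t)+2\Big(a_i-\frac{\omega_c}r\Big)Y_0 .$$
This proves (16). ∎

By Lemma 4.3, the counter can be discarded in favor of the deterministic rule (5), which is the logarithm of a ratio of two Gaussian mixtures. The mixtures are centered, so the MMSE estimate after a loss is $A^\tau\hat x^s_{k-\tau}$, as in [4].

### 4.4 Selection of the Widths

Suitable widths make the two bounds meet.

**Theorem 4.7.** *Under the assumptions of Sections 2 and 3, $J^*(\bar\omega)$ is finite exactly when $\bar\omega>\omega_c$, and*
$$\lim_{\delta\downarrow0}\sqrt\delta\,\ln J^*(\omega_c+\delta)=\frac{2\sqrt2\,\pi\,\omega_c}r. \tag{19}$$

*Proof:* Take $z=1$ and $N=\delta^{-1/2}$.

For the lower bound, let $\kappa<2\pi^2$ and $0<2\eta<\nu<\sqrt\kappa$. The solution of (7) with $f(0)=\nu$ decreases to $\eta$ in a finite time $S$. Applying Proposition 4.4 to consecutive blocks of $\lfloor SN^3\rfloor$ slots gives
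$$J^*\ge\frac1{SN^3}\exp\Big\{\frac{2\omega_c}rN(\nu-2\eta)\Big\}.$$

For the upper bound, let $\kappa>2\pi^2$, $\nu>\sqrt\kappa$ and $\eta<1/\nu$. Choose
$$Y_t=\min\{\eta N+t/N,\ \nu N\}.$$
The initial increase lasts $O(N^2)$ slots, each of which changes $\Delta_t$ by $O(N^{-2})$. Therefore $\Delta_t\ge(1-\kappa/\nu^2)t/N^2-O(1)$. Summing (16) over $t$ and using (6), we get
$$\sup_k\operatorname{Tr}\mathbb E[P_k]\le N^{O(1)}\exp\Big\{\frac{2\omega_c}rN(\nu+r\eta)\Big\}.$$

In both bounds, let $N\to\infty$, and then let $\eta\to0$, $\kappa\to2\pi^2$ and $\nu\to\sqrt2\,\pi$. This proves (19). The finiteness claim follows from (19) and the monotonicity of $J^*$. ∎

For $z\in\mathbb R$, let $\nu(z)$ be the unique $\nu>0$ with $z\nu^2<2\pi^2$ and
$$\int_0^{\nu}\frac{s^2\,ds}{2\pi^2-zs^2}=\frac{r+2}{2\omega_c}. \tag{20}$$
It exists because the integral increases from $0$ to $\infty$ over the allowed range of $\nu$.

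**Theorem 4.8.** *Under the same assumptions, for every $z\in\mathbb R$,*
$$\lim_{T\to\infty}T^{-1/3}\ln J_T^*(\omega_c+zT^{-2/3})=\frac{2\omega_c}r\,\nu(z). \tag{21}$$
*In particular,*
$$\ln J_T^*(\omega_c)\sim\frac2r\big(3\pi^2(r+2)\,\omega_c^2\,T\big)^{1/3}.$$

*Proof:* Take $N=T^{1/3}$. For $\kappa$ near $2\pi^2$ and small $\eta>0$, let $f$ solve (7) with $f(1)=\eta$. Separation of variables shows that $f$ exists and decreases on $[0,1]$, with
$$\int_\eta^{f(0)}\frac{s^2\,ds}{\kappa-zs^2}=\mu .$$
Hence $f(0)\to\nu(z)$ as $\kappa\to2\pi^2$ and $\eta\to0$. Proposition 4.4, with $\kappa<2\pi^2$, $S=1$ and $k=0$, gives the lower bound.

For the upper bound, take $\kappa>2\pi^2$ and
$$Y_t=\min\big\{\eta N+t/N,\ Nf(\min\{t/T,1\})\big\}.$$
This satisfies (15) for small $\eta$ and large $N$. The first term is the smaller one for only $O(N^2)$ slots. So (7) gives
$$\mu\Delta_t=N\big(f(t/T)-f(0)\big)+O(1),\qquad t\le T.$$
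It follows that $Y_t-\mu\Delta_t\le Nf(0)+O(1)$. Since $1/\mu<2\omega_c/r$, we also have $-\Delta_t\le(2\omega_c/r)Nf(0)+O(1)$. By (6) and (16),
$$J_T^*\le T^{O(1)}\exp\Big\{\frac{2\omega_c}rN\big(f(0)+r\eta\big)\Big\}.$$
Letting $T\to\infty$, and then $\eta\to0$ and $\kappa\to2\pi^2$, proves (21). Finally, (20) gives $\nu(0)^3=3\pi^2(r+2)/\omega_c$. ∎

**Remark 4.9.** Inverting (19), the infimum of the baselines that keep the long-run error below a level $D$ is
$$\omega_c+\frac{8\pi^2\omega_c^2+o(1)}{r^2(\ln D)^2},\qquad D\to\infty.$$
To reduce the excess over $\omega_c$ by a factor of four, one must therefore roughly square the tolerated error. The correction has the same form as the Brunet–Derrida velocity shift [10].

### 4.5 Extension

Suppose now that the drop probability is $\varphi(\omega_k)$, where
$$\varphi\in C^3[0,\infty),\qquad\varphi(0)=1,\qquad\varphi''>0,\qquad\lim_{\omega\to\infty}\varphi(\omega)=0.$$
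Keep $\omega_c$ and $r$ as in (2). Let $\varsigma$ be the value of $\varphi\varphi''/(\varphi')^2$ at the point $\varphi^{-1}(e^{-\omega_c})$. The following theorem is proved in the Appendix.

**Theorem 4.10.** *Regard $J^*$ and $J^*_T$ as functions of $b=-\ln\varphi(\bar\omega)$. Then Theorems 4.7 and 4.8 hold with $b$ in place of $\bar\omega$ and $\pi\sqrt\varsigma$ in place of $\pi$, including in (20). They remain true if only deterministic controllers with peak power at most $\varphi^{-1}(e^{-8\omega_c})$ are allowed.*

The exponential curve has $\varsigma=1$. Thus (19) and (21) can also be attained with peak power $8\omega_c$.

## 5. Examples

The numbers below are evaluations of the formulas above.

### 5.1 Comparison with Constant Power

For a scalar plant, constant power $\bar\omega>2\ln|A|$ gives the long-run error $\overline P+\Sigma_1/(e^{\bar\omega}-A^2)$, which has a simple pole. Data-driven control keeps the error finite down to $\omega_c=\frac23\ln|A|$. Near that point,
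$$\ln J^*(\omega_c+\delta)\sim\frac{4\sqrt2\,\pi\ln|A|}{3\sqrt\delta}.$$

The matrix used in the simulations of [4],
$$A=\begin{bmatrix}0.99&0.3\\0.1&0.7\end{bmatrix},$$
has eigenvalues $1.071$ and $0.619$, so our results apply to it. Here $r=1$ and $\omega_c\approx0.0457$. The limit in (19) is about $0.406$, and the limit in (21) at $z=0$ is about $1.14$.

### 5.2 Two Unstable Modes

Let $A=\operatorname{diag}(8,a)$ with $1<a\le8$. For $a\le2$ we have $r=1$ and $\omega_c=\ln4$. For $a>2$ we have $r=2$ and $\omega_c=\frac12\ln(8a)$. The critical baseline is continuous at $a=2$, but the limit in (19) jumps from about $12.32$ to about $6.16$.

### 5.3 Rayleigh Fading

Let the power be multiplied by i.i.d. exponential gains of mean one, which neither side observes. Then $\varphi(\omega)=1/(1+\omega)$ and $\varsigma=2$. The critical baseline is $e^{\omega_c}-1$, and
$$\ln J^*\sim\frac{4\pi\omega_c}{r\sqrt{\ln(1+\bar\omega)-\omega_c}}\qquad\text{as }\bar\omega\downarrow e^{\omega_c}-1.$$

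## 6. Conclusion

For an unstable linear Gaussian plant under a conditional mean-power budget, the optimal estimation error diverges faster than any power of the distance to the critical baseline. We found the exact leading term of its logarithm, both in the long run and in the finite-horizon critical window. Quadratic controllers, switched off at a hidden time, attain these laws. The results do not determine lower-order factors or the optimal controller at a fixed baseline.

## Appendix

*Proof of Lemma 4.5:* For $j\ge1$, write $p_t(j)=\beta_t(j)^2+N^{-5/2}\zeta_t(j)$, where $\beta_t(j)=Y_t^{-1/2}\chi(j/Y_t)$ and $\zeta_t(j)$ is the minimum in the definition of $p_t$. Let $j_0=O(\ln N)$ be the least integer with $e^{\omega_c(j_0-1)/2}\ge N^3$. Put $B_t=\{j:j_0\le j\le Y_t-2\}$.

Since $\chi$ is smooth and compactly supported, the Euler–Maclaurin formula gives $\sum_j\beta_t(j)^2=1+O(N^{-3})$. Summing the two geometric tails gives $\sum_j\zeta_t(j)=Y_t-j_0+O(1)$. Hence
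$$Z_t=1+N^{-5/2}(Y_t-j_0)+O(N^{-5/2}).$$
This shows that $Z_t=1+o(1)$ and
$$\sum_{j\ge1}p_{t-1}(j)(\rho_t(j)-1)=Z_t-Z_{t-1}-p_t(1)=O(N^{-5/2}).$$

For $j\ge1$ outside $B_t$ and large $N$, both $\beta_{t-1}(j)$ and $\beta_t(j+1)$ vanish. The remaining weights form geometric tails of total weight $O(N^{-5/2})$. The ratio $\rho_t(j)$ lies in $[1,e^{\omega_c/2}]$ for $j<j_0$, and in $[e^{-6\omega_c},1]$ for $j>Y_t-2$.

For $j\in B_t$ we have $\zeta_{t-1}(j)=\zeta_t(j+1)=1$. The map $s\mapsto(s^2+N^{-5/2})^{1/2}$ is $1$-Lipschitz, so (15) gives
$$\Big|\sqrt{p_t(j+1)}-\sqrt{p_{t-1}(j)}\Big|\le|\beta_t(j+1)-\beta_{t-1}(j)|=Y_t^{-3/2}|\dot\chi(j/Y_t)|+O(N^{-5/2}).$$
Dividing by $\sqrt{p_{t-1}(j)}\ge N^{-5/4}$ gives $\rho_t(j)=1+O(N^{-1/4})$. Consequently,
$$p_{t-1}(j)(\rho_t(j)-1)^2=(4+o(1))\Big(\sqrt{p_t(j+1)}-\sqrt{p_{t-1}(j)}\Big)^2.$$
Summing over $B_t$ produces a Riemann sum for $\int\dot\chi^2$ and proves the last claim. ∎

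*Proof of Theorem 4.10:* Put $b=\omega_c+z/N^2$. It suffices to prove Proposition 4.4 for $\kappa<2\pi^2\varsigma$, and to obtain admissibility and (16) for $\kappa>2\pi^2\varsigma$. The arguments of Section 4.4 then apply unchanged.

*Lower bound.* In Step 1, replace $e^{-u_t}$ by $\varphi(u_t)$. Since $\varphi$ is convex and decreasing, $M_t-M_{t-1}\le b$. So Step 2 and (13) remain valid.

For $g=O(1/N)$ and all $\omega\ge0$,
$$(1+\varsigma g)\varphi(\omega)-\varphi'(\bar\omega)(\omega-\bar\omega)\ge e^{-b}\big(1+\varsigma\ln(1+g)-O(N^{-3})\big).$$
Indeed, the left side is convex in $\omega$ and is minimized at $\bar\omega-\varsigma g\varphi'(\bar\omega)/\varphi''(\bar\omega)+O(g^2)$. Its value there is $e^{-b}(1+\varsigma g-\varsigma g^2/2+O(N^{-3}))$.

Substitute $g=g_t(\sigma-t)$ and $\omega=u_t$, and apply $\mathbb E_{t-1}$. By (1), the term $-\varphi'(\bar\omega)(u_t-\bar\omega)$ has nonpositive mean. If $t-1$ is good, (13) gives
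$$e^{M_{t-1}-M_t}(1+\varsigma V_t)\ge e^{-b}\Big(1+\varsigma V_{t-1}+\frac{2\varsigma\vartheta^2}{Y_t^2}-O(N^{-3})\Big).$$
Taking logarithms yields (14) with $b$, $2\varsigma\vartheta^2$ and $\ln(1+\varsigma V_t)$ in place of $\bar\omega$, $2\vartheta^2$ and $V_t$. Choose $\vartheta<\pi$ with $2\varsigma\vartheta^2>\kappa$, and repeat Step 4.

*Upper bound.* Choose $\chi$ with $2\varsigma\int\dot\chi^2<\kappa$, and set $h_t=b-\kappa/Y_t^2$. Modify the controller as follows.

- With counter $j\ge1$, use power $\varphi^{-1}(e^{-\tilde h_t}\rho_t(j))$.
- With counter $0$, stay silent with probability $e^{-q_t(\varepsilon_k)}$ and update the counter as before. Otherwise raise a flag, and use power $\varphi^{-1}(e^{-5\omega_c})$ from the current slot until the next reception.

For large $N$, all powers lie in $[0,\varphi^{-1}(e^{-8\omega_c})]$. Since $\varphi(0)=1$, the unflagged part of $\mathcal M_t$ is exactly the mixture described by (17).

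Consider a flag raised in slot $s+1\le t$, and put $j=t-s$. Bound the probability of raising it by one, and use $\tilde h_m\le2\omega_c$. The resulting part of $\mathcal M_t$ is dominated by
$$Z_0^{-1}e^{-\tilde h_1-\dots-\tilde h_t}\,N^{-5/2}e^{-3\omega_cj}\,\mathcal N(0,\Gamma_{t,s}).$$
These parts add $O(N^{-5/2})$ to the left side of (18), so (16) still holds. They also change the conditional mean power by $O(N^{-5/2})$.

Let $\lambda$ be the value of $\varphi/|\varphi'|$ at $\varphi^{-1}(e^{-\omega_c})$. At $\rho=1$, the function $\rho\mapsto\varphi^{-1}(e^{-\tilde h_t}\rho)$ has value $\bar\omega-(\lambda+o(1))\kappa/Y_t^2$, bounded first derivative, and second derivative $\lambda\varsigma+o(1)$. Expanding and using Lemma 4.5 gives
$$\mathbb E[\omega_k|\mathrm I_{k-1}]\le\bar\omega-\frac{\lambda\big(\kappa-2\varsigma\int\dot\chi^2\big)-o(1)}{Y_t^2}\le\bar\omega.$$

Finally, the proof of Lemma 4.3 applies with $\varphi^{-1}$ in place of $-\ln$, because $\varphi$ is convex and decreasing. This removes the randomization without increasing the peak power. ∎
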